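# When the Lower-Level Hessian Is Hölder, Second-Order Stationarity Is Almost Surely Enough for Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang et al. (2026) replace the nonconvex lower level of a bilevel problem by the constraint that the follower is at a second-order stationary point (SOSP). They connect this surrogate to local optimality by assuming that all saddle points are strict. In the presence of a leader, small perturbations cannot enforce that assumption, and the surrogate's unique solution can remain a saddle point. We ask whether the surrogate nevertheless has the right value for a typical problem.

We show that it does whenever the lower-level Hessian is Hölder continuous in the follower's variable. After one arbitrarily small random diagonal quadratic augmentation, almost surely every SOSP, at every leader decision, is a limit of nondegenerate lower-level local minimizers. The leader may have any dimension and any feasible set, and no regularity in the leader's variable is needed. We also prove a finite-accuracy bound that is independent of the leader's dimension. For $C^2$ objectives the statement is false, with probability arbitrarily close to one. The obstruction is a Nikodym set, and the positive result rests on a Nikodym maximal inequality with no logarithmic loss.

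## 1 Introduction

When the lower level of a bilevel optimization (BLO) problem is nonconvex, the follower can usually be expected to reach only a local minimizer. This leads to the problem

$$\inf_{x\in X,\ y\in\mathbb R^q} f(x,y)\quad\text{subject to } y \text{ is a local minimizer of } g(x,\cdot),\tag{1}$$

where $X\subseteq\mathbb R^p$. Local minimality is itself hard to verify, so Zhang et al. (2026) work with the surrogate

$$\inf_{x\in X,\ y\in\mathbb R^q} f(x,y)\quad\text{subject to } \nabla_y g(x,y)=0,\quad \nabla^2_{yy}g(x,y)\succeq0.\tag{2}$$

Following them, we call a stationary point a *saddle* if it is not a local minimizer, and a *strict* saddle if its Hessian has a negative eigenvalue. The two problems coincide when all saddles are strict.

For a single function, a random linear term makes all saddles strict. A leader changes this. Take $g(x,y)=y^3/3-xy$ and $f(x,y)=y$. The feasible set of (2) is $\{(y^2,y):y\ge0\}$, so the unique solution is an inflection point of $g(0,\cdot)$. No added linear or quadratic term in $y$ removes this behavior. Yet (1) and (2) have the same value here, because the inflection point is a limit of local minimizers. What matters is therefore whether the surrogate admits points that *cannot be approached* by local minimizers.

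There are two obstacles to ruling out such points. **(i)** Results that hold for almost every $x$ do not suffice, since the leader can choose an exceptional $x$. **(ii)** Transversality arguments that cover every $x$ use Sard's theorem, which needs more derivatives as $p$ grows. Under the usual Lipschitz-Hessian assumption, transversality can fail for every small quadratic perturbation (Section 6).

**Table 1.** Results relating lower-level stationarity to local optimality.

| Work | Assumption on the lower level | Perturbation | Leader decisions covered | Gives equal values in (1) and (2) |
|---|---|---|---|---|
| Zhang et al. (2026) | Lipschitz Hessian, all saddles strict | None | All | By assumption |
| Bolte et al. (2025) | $C^2$, semi-algebraic | Linear | An open dense set | No |
| Jiang et al. (2025, 2026) | Smooth | Linear, and constraint shifts | Almost all | No |
| **This paper** | **Hölder Hessian in $y$ only** | **Diagonal quadratic** | **All** | **Almost surely** |

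Our contributions are as follows.

- **Almost-Sure Exactness:** Under a Hölder condition in $y$ alone, a random augmentation makes (1) and (2) have the same value for all continuous $f$ simultaneously (Theorem 1). The result extends to constrained lower levels without any constraint qualification (Corollary 1).
- **Finite-Accuracy Guarantee:** We bound the probability that an $\epsilon$-SOSP gives the leader an advantage over all true local minimizers. The bound does not depend on $p$ or $X$ (Theorem 2).
- **Sharpness:** Every positive Hölder exponent suffices, but continuity of the Hessian does not, even for $(p,q)=(3,1)$ (Theorem 3).

## 2 Related Work

**1) Generic Properties of Nonconvex Lower Levels:** Spingarn and Rockafellar (1979) proved that second-order sufficient conditions are generic in single-level programs. Jongen et al. (1986) classified the singularities of generic smooth one-parameter programs, and Ke et al. (2022) used this classification in BLO. Ma et al. (2023) added lower-level second-order conditions to the value-function reformulation.

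The closest results are those of Bolte et al. (2025) and Jiang et al. (2025). They show that a random linear term makes $g(x,\cdot)$ a Morse function for most $x$, and that "most" cannot be replaced by "all". Jiang et al. (2026) obtain analogous results with constraints. Our theorem controls the exceptional $x$ that these results leave out. A linear perturbation cannot do so (Section 6).

**2) Nikodym Sets and Maximal Functions:** Nikodym (1927) constructed a set of full measure in the square such that each of its points lies on a line meeting the set nowhere else. The associated maximal operator over tubes of eccentricity $1/\delta$ has $L^2$ norm of order $\sqrt{\log(1/\delta)}$ (Córdoba, 1977). Dąbrowski et al. (2024) showed that a set has dimension less than two if each point has a family of such lines of a fixed positive dimension. In our problem each point has only one ray, thickened to a cusp.

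Our maximal estimate follows the Fourier approach to the planar bound (Bourgain, 1991), and its weight is the logarithmic cutoff familiar from planar capacity. The step we add is that this weight cancels the logarithmic loss, so the estimate can be iterated over scales.

## 3 The Second-Order Surrogate and Its Exactness

Throughout, $X\subseteq\mathbb R^p$ is an arbitrary nonempty set. We write $\|\cdot\|$ for the Euclidean or spectral norm, $t\circ y$ for the coordinatewise product, and $|E|$ for Lebesgue outer measure. Failure probabilities are outer probabilities.

**Assumption 1 (Hölder Lower-Level Hessian).** For each $x\in X$, the function $g(x,\cdot)$ is $C^2$, and its Hessian is Hölder continuous near each $y$. The exponent, constant and neighborhood may depend on $(x,y)$ in any way.

This is weaker than the smoothness assumption of Zhang et al. (2026). It does not even require continuity in $x$.

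**Definition 1 (Lower-Level Solutions).** Let $\mathcal L(g)$ and $\mathcal S(g)$ be the feasible sets of (1) and (2). Let $\mathcal N(g)$ be the set of *nondegenerate local minimizers*, that is, pairs with $\nabla_yg=0$ and $\nabla^2_{yy}g\succ0$. Given $\rho>0$, a pair is an *$\epsilon$-SOSP* if $\|\nabla_yg\|\le\epsilon$ and $\lambda_{\min}(\nabla^2_{yy}g)\ge-\sqrt{\rho\epsilon}$.

**Definition 2 (Exactness).** The surrogate is *exact* for $g$ if $\mathcal S(g)\subseteq\overline{\mathcal N(g)}$.

Since $\mathcal N(g)\subseteq\mathcal L(g)\subseteq\mathcal S(g)$, exactness implies

$$\inf_{\mathcal S(g)}f=\inf_{\mathcal L(g)}f=\inf_{\mathcal N(g)}f\qquad\text{for every continuous }f.\tag{3}$$

Taking $f$ to be the distance to a point shows that (3) also implies exactness.

## 4 The Proposed Random Augmentation

Zhang et al. (2026) add $\frac\mu2\|y-\tilde y\|^2$ to the lower level in order to define a hypergradient. We use the same device with two changes: each coordinate has its own weight, and the parameters are drawn once and then fixed. For $\omega=(a,\mu)\in\mathbb R^q\times\mathbb R^q$, set

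$$g_\omega(x,y)=g(x,y)+\frac12\sum_{i=1}^q\mu_iy_i^2-a^\top y.$$

For positive weights and $a=\mu\circ\tilde y$, this equals $g+\frac12\sum_i\mu_i(y_i-\tilde y_i)^2$ up to a constant. This change of parameters preserves null sets.

> **Question:** Is the surrogate exact for $g_\omega$ for almost every $\omega$, although non-strict saddles persist? How much smoothness does this require?

**1) Basic Idea:** Fix $y$ and let $\omega'=(a+t\circ y+b,\ \mu+t)$. Expanding the square gives

$$g_{\omega'}(x,y+d)=g_\omega(x,y+d)+\frac12\sum_i t_id_i^2-b^\top d+\text{const},\tag{4}$$

where the constant does not depend on $d$. If $b=0$ and all $t_i>0$, an SOSP $(x,y)$ of $g_\omega$ becomes a nondegenerate local minimizer of $g_{\omega'}$. For $q=1$, each bad parameter is thus the endpoint of a ray of good parameters. The slope of the ray is the follower's response $y$, which can vary arbitrarily with $\omega$. By Nikodym's example, such rays do not force the bad set to be null.

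**2) From Rays to Horns:** A Hölder Hessian allows a small nonzero $b$. For $s>0$ and $K\ge3$, define

$$W_K(\omega,y,s)=\Big\{(a+t\circ y+b,\ \mu+t):\ \min_i t_i\ge \tfrac12 s^2,\ \|b\|_\infty\le s^K\Big\}.$$

We call the union of these sets over small $s$ a *horn* with tip $\omega$. The good region need not contain a cone. For example, if $g=-|y|^3$, then $g_\omega$ has a local minimizer only when $\mu>0$ and $|a|<\mu^2/12$. This region has density zero at its tip, so the Lebesgue density theorem does not settle the question.

## 5 Exactness Analysis

The first lemma shows that the horn consists of good parameters. The second shows that a set which avoids its own horns is small.

**Lemma 1 (Rounding Inside a Horn).** *Let $\alpha\in(0,1]$, $\rho>0$, $K=3+3/\alpha$ and $0<s\le\frac1{20(\rho+q)}$. Suppose that $(x,y)$ is an $s^K$-SOSP of $g_\omega$ and that*

$$\|\nabla^2_{yy}g(x,y+d)-\nabla^2_{yy}g(x,y)\|\le\rho\|d\|^\alpha\qquad\text{for }\|d\|\le s.$$

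*Then for every $\omega'\in W_K(\omega,y,s)$, the function $g_{\omega'}(x,\cdot)$ has a stationary point within distance $s$ of $y$ at which its Hessian is at least $\frac14s^2I$.*

**Lemma 2 (Sets That Avoid Their Horns).** *Let $K\ge3$, $R\ge1$, $0<s_0\le\frac1{8R}$ and $s_{k+1}=s_k^{K+2}$. Let $E\subseteq[-A,A]^{2q}$. Suppose that each $\omega\in E$ has some $y\in[-R,R]^q$ with $W_K(\omega,y,s_k)\cap E=\emptyset$ for $0\le k<n$. Then*

$$|E|\le(2A+1)^{2q}\big(1+(49K)^{-q}\big)^{-n}.$$

These lemmas yield our main results.

**Theorem 1 (Almost-Sure Exactness).** *Under Assumption 1, the surrogate is exact for $g_\omega$ for almost every $\omega\in\mathbb R^{2q}$.*

**Theorem 2 (Finite Accuracy).** *Suppose that $\nabla^2_{yy}g(x,\cdot)$ is $\rho$-Lipschitz and $f(x,\cdot)$ is $\nu$-Lipschitz for every $x\in X$. Let $R\ge1$, and suppose that $0\le f\le1$ on $X\times[-R,R]^q$. Draw $\omega$ uniformly from $[0,\sigma]^{2q}$, and let $\epsilon,\eta\in(0,\frac12)$. Then the following holds except with probability*

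$$\frac C\eta\left(\frac{\log(1/\eta)}{\log(1/\epsilon)}\right)^{\gamma},\qquad \gamma=\log_8\big(1+294^{-q}\big).$$

*For every $\epsilon$-SOSP $(x,y)$ of $g_\omega$ with $y\in[-R,R]^q$, there is $(x',y')\in\mathcal N(g_\omega)$ with*

$$f(x',y')\le f(x,y)+\eta,\qquad \nabla^2_{yy}g_\omega(x',y')\succeq\tfrac14\epsilon^{1/3}I.$$

*The constant $C$ depends only on $q,\rho,\nu,R,\sigma$.*

*Proof Sketch.* Complete proofs are in Appendix A. There are three steps.

- **Step 1) Removing the Logarithmic Loss:** We average along a thin wedge with weight $dt/(t\log(1/s))$ on $[s^2,s]$. Maximizing over its direction costs $O(\sqrt{K\log(1/s)})$ in $L^2$, and the weight gains $1/\sqrt{\log(1/s)}$.
- **Step 2) Shrinking Neighborhoods:** From every point very close to $E$, some wedge stays near $E$ without coming very close to it. By Step 1, the smaller neighborhood of $E$ misses a fixed fraction of the larger one. Iterating gives Lemma 2.
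- **Step 3) Localizing:** Consider the parameters for which a given region contains an SOSP but no nondegenerate local minimizer. By Lemma 1, this set avoids its own horns.

The argument also handles finitely many follower constraints $c_i(x,y)\le0$. Call $(x,y)$ a *second-order KKT pair* if it has a KKT multiplier $\lambda$ for which the Hessian of the Lagrangian in $y$ is positive semidefinite on the cone

$$\mathcal C=\{d:\ \nabla_yc_i^\top d\le0\text{ for active }i,\text{ with equality if }\lambda_i>0\}.$$

**Corollary 1 (Constrained Lower Levels).** *Suppose that $g$ and each $c_i$ satisfy Assumption 1. For almost every $\omega$, every second-order KKT pair of $g_\omega$ is a limit of pairs $(x',y')$ in which $y'$ locally minimizes $g_\omega(x',\cdot)$ subject to the constraints.*

We make three remarks. **First**, no necessary condition for local minimality that strengthens second-order stationarity can change the value of a typical problem, since its feasible set lies between $\mathcal L(g_\omega)$ and $\mathcal S(g_\omega)$. **Second**, the results compare (1) and (2) for the same augmented function. The approximating minimizer may require a different $x$, and we do not give an algorithm for finding it. **Third**, the rate in Theorem 2 is slow, and its exponent is exponentially small in $q$. Its content is uniformity over all leaders, and we do not claim that it is optimal.

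## 6 Sharpness and Ablation Results

**1) Removing the Hölder Condition:** With a merely continuous Hessian, a Nikodym set can occur as the set of bad augmentations. The construction is in Appendix B.

**Theorem 3 (Failure for $C^2$ Lower Levels).** *Let $X=\mathbb R^3$, $q=1$ and $f(x,y)=y^2$. For every absolutely continuous law of $\omega$ and every $\eta\in(0,1)$, there is $g\in C^2(\mathbb R^3\times\mathbb R)$ such that, with probability at least $1-\eta$,*

$$\inf_{\mathcal S(g_\omega)}f+1\le\inf_{\mathcal L(g_\omega)}f<\infty.$$

**2) Removing One Ingredient:** The following examples have $X=\mathbb R$ and $q=1$.

- *The second-order constraint is needed.* For $g=y^3/3-xy$ and $f=y$, every $y$ is stationary for $g_\omega$ at some $x$. The first-order surrogate therefore has value $-\infty$. Problems (1) and (2) have value $-\mu/2$, which (2) attains only at a saddle.
- *A random linear term is not enough.* Fix $\mu$ and let $g=xy-\mu y^2/2-y^4/4$. For every $a$, the only SOSP of $g_\omega$ is $(a,0)$, and it is a strict local maximizer in $y$.
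- *A random weight is not enough.* Fix $a=0$ and let $g=-xy^2/2-(y-1)^4/4$. At a stationary pair with $y>0$, the Hessian of $g_\omega$ equals $-(y-1)^2(2y+1)/y$. For every $\mu$, the pair $(\mu,1)$ is thus an isolated SOSP and a strict local maximizer in $y$.

**3) Comparison with Transversality:** For every $k\ge3$, Whitney's (1935) construction gives a compactly supported $C^k$ function $P$ on a Euclidean space whose critical values include $[-1,1]$. Set

$$g(x',x'',y)=P(x')y-P(x'')y^2/2-y^4.$$

Given any $(a,\mu)\in[-1,1]^2$, choose critical points $x',x''$ with values $a,\mu$. Then $(x',x'',0)$ is an SOSP of $g_\omega$ at which the full differentials of both $\partial_yg_\omega$ and $\partial_y^2g_\omega$ vanish. After a cutoff in $y$, this $g$ meets the smoothness assumption of Zhang et al. (2026). The constraints in (2) are then degenerate for every small augmentation, while Theorem 1 still applies.

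## 7 Conclusion

For almost every augmentation of a lower level with a Hölder Hessian, the second-order surrogate has the same value as the local-minimizer problem. No strict-saddle assumption is needed, and the Hölder condition cannot be weakened to continuity. Our proof uses one weight per follower coordinate. Whether a single common weight suffices under Assumption 1 when $q\ge2$ remains open, as does the optimal rate in Theorem 2.

# Appendix

## A Proofs of the Main Results

**Part $\mathcal A$ (Lemma 1).** Put $r=s^{3/\alpha}\le s$, so that $r^\alpha=s^3$ and $s^K=s^3r$. Since $K\ge6$, identity (4) shows that on the closed ball of radius $r$ about $y$,

$$\nabla^2_{yy}g_{\omega'}\succeq\big(\tfrac12s^2-\sqrt\rho\,s^3-\rho s^3\big)I\succeq\tfrac14s^2I.$$

At the center,

$$\|\nabla_yg_{\omega'}(x,y)\|\le(1+\sqrt q)s^K\le\tfrac1{10}s^2r.$$

On the boundary sphere, $g_{\omega'}(x,\cdot)$ therefore exceeds its value at the center by at least $(\frac18-\frac1{10})s^2r^2>0$. Its minimum over the ball is attained in the interior, which gives the required point. ∎

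**Part $\mathcal B$ (The maximal inequality).** Fix $K\ge3$, $R\ge1$ and $0<s\le\frac1{8R}$. Put $L=\log(1/s)$ and define the probability density

$$\kappa(t)=\frac{\mathbf 1_{[s^2,s]}(t)}{tL}.$$

Let $h_j=2^{-j}R$, and let $J$ be the least integer with $h_J\le s^K$. Then $J\ge1$ and

$$J\log2\le KL+\log(2R)\le(K+1)L.$$

For a bounded nonnegative Borel function $F\in L^2(\mathbb R^2)$, define

$$T_\theta F(a,\mu)=\int F(a+t\theta,\mu+t)\,\kappa(t)\,dt,\qquad MF=\sup_{|y|\le R}\frac1{h_J}\int_y^{y+h_J}T_\theta F\,d\theta.$$

The average is continuous in $y$, so $MF$ is again bounded and Borel. We claim that

$$\|MF\|_2\le7\sqrt K\,\|F\|_2.\tag{5}$$

Fix $\omega\in\mathbb R^2$, and let $u_j(y)$ be the average of $T_\theta F(\omega)$ over $\theta\in[y,y+h_j]$. For $j\ge1$,

$$u_{j-1}(y)-u_j(y)=\frac1{2h_j}\int_y^{y+h_j}\big(T_{\theta+h_j}F-T_\theta F\big)(\omega)\,d\theta.$$

By Cauchy–Schwarz, the square of this difference is at most

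$$D_j(\omega):=\frac1{4h_j}\int_{\mathbb R}\big|T_{\theta+h_j}F(\omega)-T_\theta F(\omega)\big|^2d\theta,$$

which does not depend on $y$. Telescoping from $u_0$ to $u_J$ gives

$$MF\le\frac1R\int_{-R}^{2R}T_\theta F\,d\theta+\Big(J\sum_{j=1}^JD_j\Big)^{1/2}.\tag{6}$$

Each $T_\theta$ is an average of translations, so the first term has $L^2$ norm at most $3\|F\|_2$.

For the second term, let $(\xi,\tau)$ be the frequencies dual to $(a,\mu)$. The operator $T_\theta$ has Fourier multiplier $\psi(\tau+\xi\theta)$, where $\psi(\lambda)=\int e^{i\lambda t}\kappa(t)\,dt$. For $\xi\ne0$, Plancherel's theorem in one variable gives

$$\int_{\mathbb R}\big|\psi(\tau+\xi\theta+\xi h_j)-\psi(\tau+\xi\theta)\big|^2d\theta=\frac{2\pi}{|\xi|}\int|e^{i\xi h_jt}-1|^2\kappa(t)^2\,dt.$$

Write $z_j=|\xi|h_jt$. These numbers form a geometric sequence with ratio $1/2$. Splitting the sum at $z_j=2$ gives

$$\sum_j\frac{|e^{iz_j}-1|^2}{z_j}\le\sum_j\min\{z_j,4/z_j\}\le8.$$

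Plancherel's theorem in $\omega$ and Tonelli's theorem now yield

$$\int\sum_{j=1}^JD_j\,d\omega\le4\pi\|F\|_2^2\int t\,\kappa(t)^2\,dt=\frac{4\pi}L\|F\|_2^2.$$

Substituting into (6), and using $K\ge3$, we get

$$\|MF\|_2\le\Big(3+\sqrt{4\pi(K+1)/\log2}\Big)\|F\|_2\le7\sqrt K\,\|F\|_2.$$

This proves (5).

For functions on $\mathbb R^{2q}$, let $M_i$ denote $M$ acting in the variables $(a_i,\mu_i)$, and put $\mathcal M=M_1\cdots M_q$. By Fubini's theorem,

$$\|\mathcal MF\|_2^2\le(49K)^q\|F\|_2^2.\tag{7}$$

Each $M_i$ is monotone. Hence, for every $y\in[-R,R]^q$,

$$\mathcal MF(a,\mu)\ge\mathbb E\,F(a+t\circ\theta,\ \mu+t),\tag{8}$$

where the $t_i$ have density $\kappa$, the $\theta_i$ are uniform on $[y_i,y_i+h_J]$, and all are independent.

**Part $\mathcal C$ (Lemma 2).** Let $V_k$ be the open neighborhood of $E$ of radius $r_k=4Rs_k$ in the maximum norm. These sets decrease with $k$, and $|V_0|\le(2A+1)^{2q}$. Fix $k<n$ and apply Part $\mathcal B$ with $s=s_k$. Note that

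$$2r_{k+1}=8Rs^{K+2}\le s^{K+1}.$$

Take $\omega'\in V_{k+1}$. Choose $\omega\in E$ within distance less than $r_{k+1}$ of $\omega'$, and let $y$ be the vector associated with $\omega$. We claim that

$$\omega'':=\omega'+(t\circ\theta,\ t)\in V_k\setminus V_{k+1}\quad\text{for all }t\in[s^2,s]^q,\ \theta\in y+[0,h_J]^q.\tag{9}$$

First, $\|\omega''-\omega\|_\infty<r_{k+1}+2Rs\le r_k$, so $\omega''\in V_k$.

Next, suppose that $\omega''\in V_{k+1}$. Then some $\bar\omega\in E$ has the form

$$\bar\omega=\omega+(t\circ\theta+d,\ t+d'),\qquad\|d\|_\infty,\|d'\|_\infty\le2r_{k+1}\le s^{K+1}.$$

Set $\bar t=t+d'$ and $b=t\circ(\theta-y)+d-d'\circ y$. Then $\bar\omega=\omega+(\bar t\circ y+b,\ \bar t)$, with

$$\min_i\bar t_i\ge s^2-s^{K+1}\ge\tfrac12s^2,\qquad\|b\|_\infty\le(2+R)s^{K+1}\le s^K.$$

Thus $\bar\omega\in W_K(\omega,y,s)\cap E$, contrary to the hypothesis. This proves (9).

Let $F$ be the indicator function of $V_k\setminus V_{k+1}$. By (8) and (9), $\mathcal MF\ge1$ on $V_{k+1}$. Then (7) gives

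$$|V_{k+1}|\le(49K)^q\big(|V_k|-|V_{k+1}|\big).$$

Equivalently, $|V_{k+1}|\le(1+(49K)^{-q})^{-1}|V_k|$. Iterating and using $E\subseteq V_n$ proves the lemma. ∎

**Part $\mathcal D$ (Theorem 1).** Let $U$ range over a countable base of open subsets of $\mathbb R^{p+q}$. Define

$$E_U=\{\omega:\ U\cap\mathcal S(g_\omega)\ne\emptyset,\ \ U\cap\mathcal N(g_\omega)=\emptyset\}.$$

Exactness fails precisely on $\bigcup_UE_U$.

For an integer $m\ge1$, let $E_{U,m}$ consist of those $\omega\in E_U\cap[-m,m]^{2q}$ for which some $(x,y)\in\mathcal S(g_\omega)$ has $y\in[-m,m]^q$ and satisfies, for all $\|d\|\le1/m$,

$$(x,y+d)\in U,\qquad\|\nabla^2_{yy}g(x,y+d)-\nabla^2_{yy}g(x,y)\|\le m\|d\|^{1/m}.$$

Assumption 1 gives $E_U=\bigcup_mE_{U,m}$.

Set $\rho=R=A=m$, $\alpha=1/m$, $K=3+3m$ and $s_0=\frac1{20(m+q)}$. Take $\omega\in E_{U,m}$ with its pair $(x,y)$, and let $s\le s_0$. By Lemma 1, $\mathcal N(g_{\omega'})$ meets $U$ for every $\omega'\in W_K(\omega,y,s)$. Hence $W_K(\omega,y,s)$ is disjoint from $E_{U,m}$.

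Lemma 2 therefore applies for every $n$, and $|E_{U,m}|=0$. Taking the countable union over $U$ and $m$ proves the theorem. ∎

**Part $\mathcal E$ (Theorem 2).** Take $\alpha=1$, $K=6$ and

$$s_0=\min\Big\{\frac1{20(\rho+q+R)},\ \frac\eta{2\nu}\Big\},\qquad s_k=s_0^{8^k},\qquad T=\frac{\log(1/\epsilon)}{6\log(1/s_0)}.$$

The inequality $s_k^6\ge\epsilon$ is equivalent to $8^k\le T$. The number $n$ of integers $k\ge0$ that satisfy it is at least $\log_8T$.

For $1\le j\le\lceil2/\eta\rceil$, let $E_j$ be the set of $\omega\in[0,\sigma]^{2q}$ with both of the following properties:

1. Some $\epsilon$-SOSP of $g_\omega$ with $y\in[-R,R]^q$ has $f\le j\eta/2$.
2. No stationary pair of $g_\omega$ with Hessian at least $\frac14\epsilon^{1/3}I$ has $f\le(j+1)\eta/2$.

Let $\omega\in E_j$, let $(x,y)$ be as in property 1, and let $k<n$. This pair is an $s_k^6$-SOSP. For each $\omega'\in W_6(\omega,y,s_k)$, Lemma 1 gives a stationary pair of $g_{\omega'}$ with

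$$\nabla^2_{yy}g_{\omega'}\succeq\tfrac14s_k^2I\succeq\tfrac14\epsilon^{1/3}I,\qquad f\le j\eta/2+\nu s_k\le(j+1)\eta/2.$$

So $\omega'\notin E_j$, and Lemma 2 gives $|E_j|\le(2\sigma+1)^{2q}T^{-\gamma}$.

Now suppose that $\omega$ lies in no $E_j$, and let $(x,y)$ be an $\epsilon$-SOSP with $y\in[-R,R]^q$. Property 1 holds for $j=\max\{1,\lceil2f(x,y)/\eta\rceil\}$, so property 2 fails for this $j$. Since $(j+1)\eta/2\le f(x,y)+\eta$, the required pair exists.

Finally, $\log(1/s_0)\le C'\log(1/\eta)$, where $C'$ depends only on $q,\rho,\nu,R$. A union bound over $j$ completes the proof. ∎

## B Details of the $C^2$ Counterexample

We use the following theorem of Nikodym (1927): *every square contains a Borel set $N$ of full measure such that each point of $N$ lies on a line meeting $N$ only at that point.*

**Part $\mathcal A$ (A compact family of rays).** Take a sufficiently large square and a compact set $E_0\subseteq N$ of probability greater than $1-\eta$. The points of $E_0$ that are alone in $E_0$ on their line $\{\mu=\text{const}\}$ form a Borel set, which is null by Fubini's theorem. Therefore the set

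$$\{(a,\mu,\theta):\ (a,\mu)\in E_0,\ \ (a+t\theta,\mu+t)\notin E_0\text{ for all }t>0\}$$

projects onto almost all of $E_0$. It is Borel, because avoidance of $E_0$ for $t\in[1/k,k]$ is an open condition.

The Jankov–von Neumann selection theorem gives a measurable choice of $\theta$. By Lusin's theorem, this choice is continuous on a compact set $E\subseteq E_0$ of probability greater than $1-\eta$. Let $\Gamma\subset\mathbb R^3$ be its graph over $E$. Then $\Gamma$ is compact, and

$$(x_1+tx_3,\ x_2+t)\notin E\qquad\text{for all }x\in\Gamma,\ t>0.\tag{10}$$

Choose $R\ge1$ with $\Gamma\subseteq[-R,R]^3$. For each $j\ge1$ there is $r_j\in(0,1/j]$ such that

$$|x_1+tx_3-a|>t|v|\tag{11}$$

whenever $\operatorname{dist}(x,\Gamma)\le r_j$, $|v|\le r_j$, $(a,\mu)\in E$ and $t=\mu-x_2\ge4R\,2^{-j}$. Otherwise, a convergent subsequence of counterexamples with radii tending to zero would contradict (10).

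**Part $\mathcal B$ (The objective).** Choose smooth functions $\chi_j:\mathbb R^3\to[0,1]$ that equal $1$ on $\Gamma$ and vanish where $\operatorname{dist}(x,\Gamma)>r_j$. Choose a smooth even function $\phi:\mathbb R\to[0,1]$ with $\phi(0)=1$ that is nonincreasing on $[0,\infty)$ and vanishes outside $[-1,1]$. Take $\delta_j\in(0,r_j]$ with $\delta_j\|\chi_j\|_{C^2}\le1$.

Define $\Phi_j$ by $\Phi_j''(v)=\phi(v/\delta_j)$ and $\Phi_j(0)=\Phi_j'(0)=0$, and set

$$G(x,v)=8R\sum_{j\ge1}2^{-j}\Big(\frac{v^2}2-\chi_j(x)\Phi_j(v)\Big).$$

We have $|\Phi_j''|\le1$, $|\Phi_j'|\le\delta_j$ and $|\Phi_j(v)|\le\delta_j|v|$. The series therefore converges in $C^2$ on bounded sets. Moreover, $G(x,0)=G_v(x,0)=0$ and

$$G_{vv}(x,v)=8R\sum_{j\ge1}2^{-j}\big(1-\chi_j(x)\phi(v/\delta_j)\big).\tag{12}$$

This function takes values in $[0,8R]$, is nondecreasing in $|v|$, and vanishes exactly on $\Gamma\times\{0\}$.

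For $x\in[-R,R]^3$, write $v=y-x_3$ and define

$$g(x,y)=x_1y-\tfrac12x_2y^2-G(x,v)+(|v|-2R-1)_+^4.$$

Replacing each $x_i$ by $R\sin x_i$ gives a $C^2$ function on $\mathbb R^3\times\mathbb R$ with the same family of lower-level problems. It thus suffices to consider $x\in[-R,R]^3$.

**Part $\mathcal C$ (The value gap).** Let $\omega=(a,\mu)\in E$, and let $(x,y)$ be an SOSP of $g_\omega$ with $|v|\le2R+1$. With $t=\mu-x_2\le2R$, the SOSP conditions read

$$(x_1+tx_3-a)+tv-G_v(x,v)=0,\qquad t\ge G_{vv}(x,v)\ge0.$$

Since $G_{vv}$ is nondecreasing in $|v|$, the number $G_v(x,v)$ lies between $0$ and $tv$. Hence

$$|x_1+tx_3-a|\le t|v|.\tag{13}$$

Suppose that $t>0$, and choose $j\ge1$ with $4R\,2^{-j}\le t<8R\,2^{-j}$. By (11) and (13), either $\operatorname{dist}(x,\Gamma)>r_j$ or $|v|>r_j$. In both cases (12) gives $G_{vv}(x,v)\ge8R\,2^{-j}>t$, a contradiction.

So $t=0$. It follows that $a=x_1$, $x\in\Gamma$ and $v=0$. Near this point, $g_\omega(x,\cdot)=-G(x,\cdot-x_3)$, which has a strict local maximum there. Every pair in $\mathcal L(g_\omega)$ therefore has $|v|>2R+1$, and hence $y^2>(R+1)^2$. The set $\mathcal L(g_\omega)$ is nonempty because the quartic term makes $g_\omega(x,\cdot)$ coercive.

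On the other hand, let $x\in\Gamma$ be the point above $\omega$. Then $(x,x_3)$ is an SOSP with $f\le R^2$. The two values thus differ by at least $1$ for every $\omega\in E$, which proves Theorem 3. ∎

## C Extension to Constrained Lower Levels

Let $(x,y)$ be a second-order KKT pair of $g_\omega$ with multiplier $\lambda$, and let $H$ be the Hessian of the Lagrangian at this pair. Let $\alpha\in(0,1]$ be a common local Hölder exponent. The constants $C$ below may depend on $\omega$, the pair and the multiplier.

For small $d$ with $y+d$ feasible, set

$$\zeta=-\sum_i\lambda_ic_i(x,y+d)\ge0.$$

Taylor expansion gives $\nabla_yc_i^\top d\le C\|d\|^2$ for active $i$. It also gives $|\nabla_yc_i^\top d|\le C(\zeta+\|d\|^2)$ when $\lambda_i>0$.

By Hoffman (1952), the distance to a nonempty polyhedron is at most a constant times the violation of its defining inequalities. Thus $\operatorname{dist}(d,\mathcal C)\le C(\zeta+\|d\|^2)$. Comparing $d$ with its projection onto $\mathcal C$ gives

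$$d^\top Hd\ge-C\|d\|\big(\zeta+\|d\|^2\big).$$

Expanding the Lagrangian, we obtain

$$g_\omega(x,y+d)-g_\omega(x,y)\ge\zeta-C\|d\|\big(\zeta+\|d\|^2\big)-C\|d\|^{2+\alpha}.$$

Consequently, for every sufficiently large integer $m$,

$$g_\omega(x,y+d)\ge g_\omega(x,y)-m\|d\|^{2+1/m}\quad\text{if }y+d\text{ is feasible and }\|d\|\le1/m.\tag{14}$$

Let $K=3+3m$, $s\le\frac1{20(m+q)}$, $r=s^{3m}$ and $\omega'\in W_K(\omega,y,s)$. By (4) and (14), every feasible $y+d$ with $\|d\|=r$ satisfies

$$g_{\omega'}(x,y+d)-g_{\omega'}(x,y)\ge r^2\big(\tfrac14s^2-ms^3-\sqrt q\,s^3\big)>0.$$

The minimum of $g_{\omega'}(x,\cdot)$ over the feasible part of the closed ball of radius $r$ about $y$ is therefore attained in the open ball. That point is a constrained local minimizer.

Now repeat Part $\mathcal D$ of Appendix A, with second-order KKT pairs in place of $\mathcal S$, constrained local minimizers in place of $\mathcal N$, and (14) in place of the Hölder bound. The preceding paragraph replaces Lemma 1, and Corollary 1 follows. ∎
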